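\documentclass[11pt]{extarticle}
\usepackage[top=1in,bottom=1in,left=0.8in,right=0.8in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,enumitem,hyperref}
\usepackage[titletoc,toc,page]{appendix}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Sym}{Sym}

\title{Synchrony can be the best way to transmit\\ subthreshold membrane potentials}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The membrane potentials of a large, weakly correlated population of neurons can be read out linearly from its spikes. Is weak correlation the best arrangement for this purpose? We minimize the readout error over all correlation matrices and all synaptic weights. For a generic transfer function, the minimal error for $N$ neurons is of order $N^{-1/2}$, and we find the exact constant in the limit of short time bins. The optimal populations undergo a sharp transition. For threshold neurons, weak correlation stops being optimal when the threshold exceeds $\sqrt{1+2\sqrt2}\approx1.96$ standard deviations. Beyond this value, every optimal population is asymptotically fully synchronized.
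\end{abstract}

A cortical neuron spends most of its time below its firing threshold, and its spikes say little about what its membrane potential does there \cite{Pet17}. Building on \cite{SchBre25}, Schmutz \cite{Sch25} showed that a population can nevertheless pass this information on. If the potentials of $N$ Poisson neurons fluctuate in a random subspace of dimension $P$, with $1\ll P\ll N$, then weighted sums of the spikes recover the potentials with vanishing mean squared error. Such potentials are weakly correlated, as in the desynchronized state of the cortex \cite{PouPet08,HarThi11}. Schmutz proposed that this could be why sensory processing is better in that state than in the synchronized one.

That theorem concerns one family of covariance matrices and does not compare it with any other. Here we ask which correlations make transmission \emph{most accurate}, and how accurate it then is. The answer depends on the transfer function. For some neurons, the construction of \cite{Sch25}, with $P$ a specific multiple of $\sqrt N$, matches the optimum down to the constant. For neurons that fire more sparsely, all optimal populations lie at the opposite extreme: a single principal component carries almost all the variance.

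We use the linear-nonlinear-Poisson model of \cite{Sch25}. Given the potentials $V_1(t),\dots,V_N(t)$, the spike trains $S_1(t),\dots,S_N(t)$ are independent Poisson processes with rates $\phi(V_i(t))$. The function $\phi:\R\to\R_+$ is non-constant, non-decreasing, and bounded by a polynomial. Our main example is
\begin{equation}\label{eq:step}
\phi(v)=\rho\,\one_{\{v\ge\theta\}}.
\end{equation}
The potentials form a centered Gaussian process with
\[
\E[V_i(t)V_j(t')]=C_{ij}\,R(t-t'),
\]
where $R$ is a fixed continuous autocorrelation function, $R(0)=1$. The potentials simulated in \cite{Sch25} have this product form. The matrix $C$ can be \emph{any} positive semidefinite matrix with unit diagonal. Thus all neurons have the same individual statistics, and only their correlations are free. We measure synchrony by the share of variance in the first principal component,
\[
\Lambda:=\lambda_{\max}(C)/N .
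\]
The mean squared correlation $N^{-2}\sum_{i,j}C_{ij}^2$ lies between $\Lambda^2$ and $\Lambda$. We call a sequence of populations \emph{desynchronized} if $\Lambda\to0$ and \emph{fully synchronized} if $\Lambda\to1$. In the second case, almost all pairs of neurons have correlation close to $\pm1$.

For a weight matrix $W\in\R^{N\times N}$ and a time bin of length $\Delta t$, the readout error of neuron $i$ is
\[
E_i:=\E\Bigg(\sum_{j=1}^NW_{ij}\frac1{\Delta t}\int_0^{\Delta t}S_j(t)\rd t-\frac1{\Delta t}\int_0^{\Delta t}V_i(t)\rd t\Bigg)^2 .
\]
The criterion of \cite{Sch25} is the mean $E:=\frac1N\sum_iE_i$. We study its optimal value, and that of the worst neuron:
\[
E^*:=\inf_{C,W}E,\qquad E^*_{\max}:=\inf_{C,W}\max_iE_i .
\]

To state the results, let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials for the standard Gaussian measure $\cD z$, and set
\[
a_k:=\int\phi(z)h_k(z)\cD z,\qquad b_k:=\frac{a_k^2}{a_1^2},\qquad \nu:=\frac{a_0}{a_1^2\Delta t},\qquad n:=\frac N\nu .
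\]
Our assumptions give $a_0,a_1>0$ and $\sum_kb_k<\infty$. The number $\nu$ is the noise level of one neuron, and $n$ is proportional to the number of spikes that the population emits per bin. The \emph{effective dimension} $D:=\tr\big(C(C+\nu I)^{-1}\big)$ is a smoothed count of the principal components that exceed the noise level. Let
\[
s:=\inf\{m\ge1:b_{2m+1}\neq0\},\qquad \kappa:=3b_3 .
\]
The generic case is $s=1$, that is, $\kappa>0$. It involves one more constant. For $m\ge1$, put $\kappa_m:=m(2m+1)b_{2m+1}$ if $b_{2m-1}\ne0$, and $\kappa_m:=0$ otherwise, so that $\kappa_1=\kappa$. For a polynomial $f(t)=\sum_{m\ge1}y_mt^{m-1}$, put $\|f\|_\phi^2:=\sum_{m:\,y_m\neq0}y_m^2/\kappa_m\in[0,\infty]$. Then
\begin{equation}\label{eq:Gamma}
\Gamma:=\sup\big\{f(0)\;:\;\|f\|_\phi\le1\ \text{ and }\ t(1-t)f(t)^2\le1\text{ for all }t\in[0,1]\big\}.
\end{equation}
Polynomials that satisfy these two constraints are called \emph{admissible}.

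\begin{theorem}\label{thm:error}
Let $\Delta t\to0$ and $N\Delta t\to\infty$, at arbitrary rates.
\begin{enumerate}[label=(\roman*),nosep]
\item If $s=1$, then $E^*\sim2\Gamma/\sqrt n$ and $E^*_{\max}\sim2\sqrt{\kappa/n}$.
\item If $2\le s<\infty$, then $E^*\sim E^*_{\max}\sim(1+\frac1s)(sc_s)^{1/(s+1)}n^{-s/(s+1)}$, where $c_s:=(2s+1)!!\,b_{2s+1}$.
\item If $s=\infty$, then $E^*\sim E^*_{\max}\sim1/n$.
\end{enumerate}
If instead $\Delta t$ is fixed and $R>0$ on $[0,\Delta t]$, then both errors are of exact order $N^{-s/(s+1)}$, or $N^{-1}$ if $s=\infty$.
\end{theorem}

We call a sequence of pairs $(C,W)$ \emph{optimal} if $E/E^*\to1$.

\begin{theorem}\label{thm:structure}
Let $s=1$, $\Delta t\to0$ and $N\Delta t\to\infty$.
\begin{enumerate}[label=(\roman*),nosep]
\item Every optimal sequence has $D\sim\Gamma\sqrt n$. There is always an optimal sequence in which all but $o(N)$ neurons have the same potential.
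\item The smallest error of a desynchronized sequence is $(2+o(1))\sqrt{\kappa/n}$.
\item If $\kappa\le4$, then $\Gamma=\sqrt\kappa$, so some desynchronized sequences are optimal.
\item If $\kappa>4$, then $\Gamma<\sqrt\kappa$ and every optimal sequence is fully synchronized. Moreover, every optimal sequence has $\liminf\max_iE_i\ge\Gamma^{-2}-\kappa^{-1}>0$.
\end{enumerate}
\end{theorem}

For the step function \eqref{eq:step}, $\kappa=(\theta^2-1)^2/2$. The transition thus occurs at
\[
|\theta|=\sqrt{1+2\sqrt2}\approx1.96,
\]
which, for $\theta>0$, is where the potential is above threshold about $2.5\%$ of the time. The factor $\sqrt\kappa/\Gamma$ gained by synchrony tends to infinity with $\theta$. The thresholds $\theta=\pm1$ are exceptional: they have $s=2$, and the minimal error drops to $\frac32n^{-2/3}$. The simulation in \cite{Sch25} uses $\theta=1.65$, just below the transition, and its dimension $P=100$ is close to the asymptotically optimal $\sqrt{\kappa n}\approx112$. These computations are in Appendix~\ref{sec:examples}, and the theorems are proved in Appendices~\ref{sec:proof} and~\ref{sec:lemmas}.

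The exponent $1/2$ comes from a competition between two errors. Each transmitted dimension adds $1/n$ of spike noise. On the other hand, a readout is linear in one direction only because the other directions smooth the transfer function. With $D$ directions, the amount of smoothing fluctuates, which adds an error of order $1/D$. In a desynchronized population the total is $D/n+\kappa/D$.

A synchronized population has a further option. Since almost all its neurons need the same signal, a small minority can do the smoothing for everyone. If some neurons in this minority receive private noise, the smoothing they provide hardly fluctuates. The price is that their own potentials are partly lost. Theorem~\ref{thm:structure} says that this price is worth paying exactly when $\kappa>4$.

The closest lower bounds that we know of are those of Shevchenko, K\"ogler, Hassani and Mondelli \cite{SheKog23} for two-layer autoencoders with Gaussian input. They also expand the error in Hermite polynomials and optimize over Gram matrices. Their input covariance is prescribed, and their bounds are sharp when the input dimension is proportional to the number of units, where the error is of order one. Our problem leaves the dimension and the spectrum free, and it is governed by the $1/D$ term, which disappears in their limit. Our estimate of this term adapts the tensor argument behind the inequalities of Welch and Sidel'nikov \cite{Wel74,Sid74} to signed weights and to matrices of arbitrary rank. Linearizing a threshold with private noise is a classical idea, known as dither \cite{Sch64} and related to suprathreshold stochastic resonance \cite{Sto00}.

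The model has limitations. It assumes equal variances, a common transfer function, and a readout that uses a single time bin. We do not determine the exact constant at fixed $\Delta t$. The optimal synchronized populations that we construct need finely tuned weights and very large $N$, and we do not suggest that the cortex implements them. The results do bear on the experiment proposed in \cite{Sch25}, which would compare readout accuracy between cortical states. Optimal transmission generically requires a high effective dimension, but all these dimensions except one may together hold a vanishing share of the variance. Pairwise correlations alone therefore cannot predict which state transmits better.

\newpage
\appendixpage
\appendix

\section{Proof of the theorems}\label{sec:proof}

We first express the error in terms of tensors. We then prove lower bounds valid for all $(C,W)$, construct two populations that match them, and examine the case of equality. Unless stated otherwise, $\Delta t\to0$ and $N\Delta t\to\infty$, so that $\nu\to\infty$ and $n\to\infty$. Implied constants never depend on $N$, $C$, $W$ or on small $\Delta t$.

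Write $C_{ij}=\langle u_i,u_j\rangle$ with unit vectors $u_1,\dots,u_N$. For the neuron $i$ under consideration, set
\[
w_j:=a_1W_{ij},\qquad T_k:=\sum_jw_ju_j^{\otimes k}\quad(k\ge0).
\]
Let $Y_j$ and $\overline V_j$ be the averages of $S_j$ and $V_j$ over the bin, and let $R_k$ be the average of $R(t-t')^k$ over $[0,\Delta t]^2$. Jointly Gaussian standard variables $Z,Z'$ with correlation $c$ satisfy $\E[h_k(Z)h_l(Z')]=\one_{\{k=l\}}c^k$. Since a Poisson variable has variance equal to its mean, it follows that
\[
\E[Y_jY_l]=\sum_{k\ge0}a_k^2R_kC_{jl}^k+\frac{a_0}{\Delta t}\one_{\{j=l\}},\qquad \E[Y_j\overline V_i]=a_1R_1C_{ij},\qquad \E[\overline V_i^2]=R_1 .
\]
Hence
\begin{equation}\label{eq:error}
E_i=R_1\|T_1-u_i\|^2+\sum_{k\ne1}b_kR_k\|T_k\|^2+\nu\|w\|^2 .
\end{equation}
For small $\Delta t$, all $R_k$ lie in $(0,1]$, and $R_k\to1$ for each $k$.

\subsection*{Each effective dimension costs $1/n$:}

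For the lower bounds, we take the $u_j$ to be the columns of $C^{1/2}$, so that $\sum_ju_ju_j^{\mathrm T}=C$. Define
\[
A:=C(C+\nu I)^{-1},\qquad B:=I-A,\qquad d_j:=\langle u_j,Bu_j\rangle\in(0,1],\qquad H:=\tr(AB).
\]
Since $CB=\nu A$, we have
\begin{equation}\label{eq:traces}
\sum_jd_j=\nu D,\qquad\sum_j\|Bu_j\|^2=\nu H,\qquad\tr A^2=D-H .
\end{equation}
Put $x_j:=w_j-A_{ij}$. Completing the square gives $\|T_1-u_i\|^2+\nu\|w\|^2=d_i+x^{\mathrm T}(C+\nu I)x$. Let $\cE_i:=E_i/R_1$ and $r_i:=\cE_i-d_i$. By \eqref{eq:error},
\begin{equation}\label{eq:excess}
\cE_i\ge\|T_1-u_i\|^2+\nu\|w\|^2,\qquad \cE_i\ge r_i\ge\nu\|x\|^2+\sum_{k\ne1}b_kR_k\|T_k\|^2 .
\end{equation}
Writing $\cE$ and $r$ for the averages over $i$, we obtain $E\sim\cE$ and
\begin{equation}\label{eq:split}
\cE=\frac Dn+r .
\end{equation}
The eigenvalues of $C$ sum to $N$, so $D\ge N/(N+\nu)$ and $\cE\ge1/(n+1)$. This is the lower bound for $s=\infty$.

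For $s<\infty$, we must show that $r$ cannot be small unless $D$ is large. By passing to subsequences, we may assume in all the lower bounds that
\begin{equation}\label{eq:apriori}
\cE=O(n^{-s/(s+1)}).
\end{equation}
We will pair the symmetric tensors $T_k$ with test tensors built from $u_i$ and $A$. Only the symmetrization $\Sym$ of a test tensor matters, and the next lemma bounds its norm. All lemmas are proved in Appendix~\ref{sec:lemmas}.

\begin{lemma}\label{lem:tensor}
Let $u$ be a unit vector, $0\preceq A\preceq I$, and $p,l\ge1$. Then
\[
\big\|\Sym(u^{\otimes p}\otimes A^{\otimes l})\big\|^2\le\frac{p!\,2^l\,l!}{(p+2l)!}(\tr A^2)^l+\max(1,\tr A^2)^{l-1}.
\]
\end{lemma}

\subsection*{If $2\le s<\infty$, the remaining error $r$ is at least $(c_s-o(1))D^{-s}$:}

Since $\langle u_j,Au_j\rangle=1-d_j$,
\[
\langle T_{2s+1},u_i\otimes A^{\otimes s}\rangle=\langle T_1,u_i\rangle-\sum_jw_jC_{ij}\big(1-(1-d_j)^s\big).
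\]
By \eqref{eq:excess}, the first term on the right is at least $1-\sqrt{\cE_i}$. By \eqref{eq:traces} and \eqref{eq:excess}, the sum is at most $s\|w\|(\sum_jd_j^2)^{1/2}\le s\sqrt{\cE_iD}$. We bound the left-hand side with Lemma~\ref{lem:tensor} and average over $i$, which gives
\[
1-\sqrt{\cE}-s\sqrt{\cE D}\le\left(\frac{r}{b_{2s+1}R_{2s+1}}\right)^{1/2}\left(\frac{D^s}{(2s+1)!!}+\max(1,D)^{s-1}\right)^{1/2}.
\]
Because $s\ge2$, \eqref{eq:split} and \eqref{eq:apriori} give $\cE D\le n\cE^2\to0$. The left-hand side therefore tends to $1$. As $r\to0$, this forces $D\to\infty$, and then $r\ge(c_s-o(1))D^{-s}$. Hence
\begin{equation}\label{eq:lower_s}
\cE\ge(1-o(1))\min_{P>0}\Big(\frac Pn+\frac{c_s}{P^s}\Big)=(1-o(1))\Big(1+\frac1s\Big)(sc_s)^{1/(s+1)}n^{-s/(s+1)} .
\end{equation}

\subsection*{If $s=1$, every admissible polynomial gives a lower bound:}

Now $\cE D$ can be of order one, so the term that we just discarded has to be evaluated. Fix a polynomial $f(t)=\sum_my_mt^{m-1}$ with $\|f\|_\phi<\infty$ and $f(0)>0$, and put $g(z):=zf(z^2)$. Implied constants may depend on $f$. For each $i$,
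\begin{equation}\label{eq:three}
\sum_jw_jg(C_{ij})=\sum_jw_jg(C_{ij})(1-d_j)+\sum_jx_jg(C_{ij})d_j+\sum_jA_{ij}g(C_{ij})d_j .
\end{equation}

The left-hand side equals $\sum_my_m\langle T_{2m-1},u_i^{\otimes(2m-1)}\rangle$. If $y_m\ne0$, then $\kappa_m\neq0$, so $b_{2m-1}$ and $b_{2m+1}$ are both nonzero. By \eqref{eq:excess}, the left-hand side is thus $f(0)+O(\sqrt{\cE_i})$.

The first sum on the right equals $\sum_my_m\langle T_{2m+1},u_i^{\otimes(2m-1)}\otimes A\rangle$. By Lemma~\ref{lem:tensor}, the $m$-th symmetrized test tensor has squared norm at most $\frac{D-H}{m(2m+1)}+1$. This sum is therefore at most
\[
\Big(\sum_{m:\,y_m\ne0}b_{2m+1}\|T_{2m+1}\|^2\Big)^{1/2}\Big(\|f\|_\phi^2(D-H)+O(1)\Big)^{1/2}.
\]

The second sum is at most $(\nu\|x\|^2)^{1/2}q_i^{1/2}$, where
\[
q_i:=\frac1\nu\sum_jg(C_{ij})^2d_j^2 .
\]

The third sum is small on average. Let $\circ$ denote the entrywise product. By the Schur product theorem, $0\preceq A\circ C^{\circ k}\preceq I\circ C^{\circ k}=I$, so
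\[
\Big|\frac1N\sum_{i,j}A_{ij}C_{ij}^kd_j\Big|\le\Big(\frac1N\sum_jd_j^2\Big)^{1/2}\le\sqrt{\cE}\qquad\text{for every }k\ge1 .
\]

We now average \eqref{eq:three} over $i$ and combine the first two sums by the Cauchy--Schwarz inequality and \eqref{eq:excess}. With $q:=\frac1N\sum_iq_i$, this yields
\begin{equation}\label{eq:key}
f(0)\le(1+o(1))\sqrt{r\big(\|f\|_\phi^2(D-H)+q\big)}+O(\sqrt{\cE}).
\end{equation}
Synchrony enters through $q$.

\begin{lemma}\label{lem:q}
If $f=1$, then $\sqrt q\le\sqrt{\Lambda H/4}+O(1)$ and $q\le D\max_jd_j$. There is a constant $K\ge2$, depending only on $\phi$, such that for every admissible $f$,
\[
\sqrt q\le\sqrt{\big(1-(1-\Lambda)/K\big)H}+O(1).
\]
\end{lemma}

We insert these bounds in \eqref{eq:key}. Since $r\le\cE\to0$ and $\|1\|_\phi^2=1/\kappa$, we get
\begin{align}
f(0)^2-o(1)&\le r\Big(D-\frac{(1-\Lambda)H}{K}\Big)\qquad\text{for every admissible }f,\label{eq:L1}\\
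1-o(1)&\le r\Big(\frac{D-H}{\kappa}+\frac{\Lambda H}{4}\Big),\label{eq:L2}\\
1-o(1)&\le rD\Big(\frac1\kappa+\max_jd_j\Big).\label{eq:L3}
\end{align}
By \eqref{eq:split}, $\cE\ge2\sqrt{rD/n}$. Inequality \eqref{eq:L1} gives
\begin{equation}\label{eq:rD}
\liminf rD\ge\Gamma^2,
\end{equation}
so $E^*\ge(2\Gamma-o(1))/\sqrt n$. If $\Lambda\to0$, then \eqref{eq:L2} gives $\liminf rD\ge\kappa$. If $\max_iE_i\to0$, then \eqref{eq:L3} gives the same, because $d_j\le\cE_j$. In both cases $E\ge(2-o(1))\sqrt{\kappa/n}$. This proves the lower bounds on $E^*_{\max}$ and in Theorem~\ref{thm:structure}(ii).

When $\Delta t$ is fixed and $R>0$ on $[0,\Delta t]$, the finitely many $R_k$ used above are positive constants. The lower bounds for all $s$ then hold up to constant factors.

\subsection*{A desynchronized population attains the bound for the worst neuron:}

For weights $w$ and a target vector $u$, define
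\[
F(w,u):=\|T_1-u\|^2+\sum_{k\ne1}b_k\|T_k\|^2+\nu\|w\|^2 .
\]
By \eqref{eq:error}, $E_i\le F(w,u_i)$. Note that $\sqrt F$ is a norm in the pair $(w,u)$. Note also that $T_k=0$ for all even $k$ when the weights are carried by pairs of opposite vectors with opposite weights.

If $s=\infty$, take $\lfloor N/2\rfloor$ pairs $\pm e$, for a single unit vector $e$, with weights $\pm1/(2\lfloor N/2\rfloor)$. A leftover neuron gets the vector $e$ and weight zero. Then $F(w,e)=F(-w,-e)\sim1/n$, as required.

For $s<\infty$, we use a harmonic frame with random frequencies. Let $b:=\sum_{k\text{ odd}}b_k$, and extend the notation $c_s$ to $c_1=\kappa$.

\begin{lemma}\label{lem:ring}
Let $s<\infty$, let $N_0$ be a multiple of $4$, and let $P$ be even with $2\le P\le N_0/2$. There is a population of unit vectors $v_1,\dots,v_{N_0}\in\R^P$ with $\Lambda=1/P$, and there are weights $w^1,\dots,w^{N_0}$ on it, such that
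\[
F(w^i,v_i)\le(\nu+2b)\frac P{N_0}+\frac{c_s}{P^s}+O(P^{-s-1})\qquad\text{for all }i .
\]
Moreover, $\|N_0^{-1}\sum_jv_j^{\otimes p}\|^2$ equals $0$ for odd $p$ and $1/P$ for $p=2$. If $s=1$, it is $O(P^{-2}+N_0^{-1})$ uniformly in $p\ge4$.
\end{lemma}

We call this population the \emph{ring}. Take $N_0=4\lfloor N/4\rfloor$ and $P\sim(sc_sn)^{1/(s+1)}$. Make the leftover neurons copies of $v_1$ with no outgoing weights. Then $\Lambda\to0$ and
\[
\max_iE_i\le(1+o(1))\Big(1+\frac1s\Big)(sc_s)^{1/(s+1)}n^{-s/(s+1)} .
\]
For fixed $\Delta t$, the same holds up to a constant factor. This matches \eqref{eq:lower_s}, and for $s=1$ it equals $(2+o(1))\sqrt{\kappa/n}$. We have now proved Theorem~\ref{thm:structure}(ii), and all of Theorem~\ref{thm:error} except the upper bound $2\Gamma/\sqrt n$. From here on, $s=1$.

\subsection*{A synchronized population attains $2\Gamma/\sqrt n$:}

The construction is read off from the dual of \eqref{eq:Gamma}. For a finitely supported signed measure $\tau=\sum_l\tau_l\delta_{t_l}$ on $(0,1)$, with all $\tau_l\ne0$, let $\hat\tau_m:=\sum_l\tau_lt_l^m$ and
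\[
\Psi_1(\tau):=\sum_l\frac{|\tau_l|}{\sqrt{t_l(1-t_l)}},\qquad\Psi_2(\tau):=\Big(\sum_{m\ge1}\kappa_m\big(\one_{\{m=1\}}-\hat\tau_{m-1}\big)^2\Big)^{1/2}.
\]

\begin{lemma}\label{lem:dual}
We have $\Gamma=\inf_\tau\big(\Psi_1(\tau)+\Psi_2(\tau)\big)$. If $\kappa\le4$, then $\Gamma=\sqrt\kappa$. If $\kappa>4$, then $2\le\Gamma<\sqrt\kappa$.
\end{lemma}

Fix $\tau$ and a number $Q>\Psi_2(\tau)$. We will build populations in which all but $o(N)$ neurons have the same vector and
\begin{equation}\label{eq:goal}
E\le\frac{2\Psi_1(\tau)+2Q+o(1)}{\sqrt n}.
\end{equation}
By Lemma~\ref{lem:dual} and a diagonal argument, this completes Theorem~\ref{thm:error} and gives the optimal sequence in Theorem~\ref{thm:structure}(i). Implied constants may now depend on $\tau$ and $Q$.

\emph{Coefficients.} Given an integer $m_0\ge1$, set $\mu_0:=1$. For $m\ge1$, set $\mu_m:=\hat\tau_m$ if $m<m_0$ and $b_{2m+1}=0$, and $\mu_m:=0$ otherwise. We fix $m_0$ so large that
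\begin{equation}\label{eq:mu}
b_{2m+1}\mu_m=0\quad(m\ge1),\qquad\sum_{m\ge1}m(2m+1)b_{2m+1}(\mu_{m-1}-\hat\tau_{m-1})^2\le Q^2 .
\end{equation}
The identity holds for every $m_0$. In the sum, the terms with $b_{2m-1}\ne0$ add up to $\Psi_2(\tau)^2$. The others vanish for $m\le m_0$, and for $m>m_0$ they form the tail of a convergent series.

Next we realize the $\mu_m$ as moments, by Richardson extrapolation. Let $L:=17m_0$ and $\varepsilon:=n^{-1/(16m_0)}$. Let $\gamma_1,\dots,\gamma_L$ solve the Vandermonde system $\sum_j\gamma_jj^m=\mu_m\varepsilon^{-m}$, $0\le m<L$. Then $\gamma_j=O(\varepsilon^{1-m_0})$. Once $L\varepsilon\le1/2$, the sum $\sum_j\gamma_j(j\varepsilon)^m$ is $O(\varepsilon^{L-m_0}2^{-m})$ for $m\ge L$. Hence, uniformly in $m\ge0$,
\begin{equation}\label{eq:richardson}
\sum_{j=1}^L\gamma_j(j\varepsilon)^m=\mu_m+O(2^{-m}/n),\qquad\frac{\gamma_j}{\sqrt{j\varepsilon}}=O(n^{1/16}).
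\end{equation}
Finally, put $\omega_l:=\tau_l/\big(\sqrt{t_l}(1-t_l)\big)$, so that $\Psi_1(\tau)=\sum_l|\omega_l|\sqrt{1-t_l}$.

\emph{The population.} It has four parts. Below, $e$ is a unit vector orthogonal to $\R^P$.
\begin{itemize}
\item The \emph{ring} of Lemma~\ref{lem:ring}, with $N_0:=4\lceil Nn^{-1/8}\rceil$ and $P:=2\lceil Q\sqrt n/2\rceil$.
\item One \emph{relay group} for each $(t,\omega)$ in the list formed by the $(j\varepsilon,\gamma_j/\sqrt{j\varepsilon})$, $1\le j\le L$, and the $(t_l,-\omega_l)$. The group has $M:=\lceil Nn^{-1/4}\rceil$ pairs $\pm(\sqrt t\,e+\sqrt{1-t}\,v)$. For each pair, $v$ is drawn independently and uniformly from the ring.
\item One \emph{dither group} for each $l$. It has $J_l:=\big\lceil N|\omega_l|/\big(2\sqrt{(1-t_l)n}\big)\big\rceil$ pairs $\pm(\sqrt{t_l}\,e+\sqrt{1-t_l}\,\eta)$. Each pair has its own unit vector $\eta$, orthogonal to $e$, to $\R^P$ and to all other $\eta$'s.
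\item The \emph{majority}: the remaining $N-o(N)$ neurons, all with vector $e$.
\end{itemize}

\emph{The error of the majority.} Let $w^0$ give weights $\pm\omega/(2M)$ to the relay pairs, $\pm\omega_l/(2J_l)$ to the dither pairs, and zero to all other neurons. The even tensors vanish, and
\begin{equation}\label{eq:noise}
\nu\|w^0\|^2=\sum_l\frac{\nu\omega_l^2}{2J_l}+O\Big(\frac{\nu n^{1/8}}M\Big)\le\frac{\Psi_1(\tau)}{\sqrt n}+O(n^{-5/8}).
\end{equation}
Let $k=2m+1$. All the following estimates are uniform in $k$. Taking expectations over the choice of the relay vectors, independence gives $\E\|T_k-\E T_k\|^2=O(n^{1/8}/M)=o(n^{-1/2})$. Expanding the tensor powers splits $\E T_k$ into orthogonal parts, as follows.
\begin{enumerate}[label=(\alph*)]
\item Terms that contain some $\eta$. Different dither pairs give orthogonal contributions, so the squared norm is at most $\sum_l\omega_l^2/J_l=O(\nu^{-1}n^{-1/2})=o(n^{-1/2})$.
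\item The multiple of $e^{\otimes k}$. The dither groups cancel the relay groups $(t_l,-\omega_l)$ exactly, so its coefficient is $\mu_m+O(2^{-m}/n)$ by \eqref{eq:richardson}.
\item Terms with an odd number of factors in $\R^P$. They vanish by Lemma~\ref{lem:ring}.
\item Terms with two factors in $\R^P$, for $m\ge1$. There are $\binom k2=m(2m+1)$ positions for these factors. Summing over relay groups, the squared norm is
\[
\frac{m(2m+1)}P\Big(\sum_{(t,\omega)}\omega\,t^{m-1/2}(1-t)\Big)^2=\frac{m(2m+1)}P\big(\mu_{m-1}-\mu_m-\hat\tau_{m-1}+O(2^{-m}/n)\big)^2 .
\]
\item Terms with an even number $p\ge4$ of factors in $\R^P$. For one relay group, the squared norm is at most $\omega^2\sum_p\binom kpt^{k-p}(1-t)^p\cdot O(P^{-2}+N_0^{-1})=O(n^{-3/4})$. The number of groups is bounded, so the same estimate holds for their sum.
\end{enumerate}
We multiply by the summable coefficients $b_k$ and add. By \eqref{eq:mu} and $\mu_0=1$, part (b) contributes $O(n^{-2})$ to $\E F(w^0,e)$, and part (d) contributes at most $(Q^2+o(1))/P$. With \eqref{eq:noise}, we conclude that for some choice of the relay vectors,
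\[
F(w^0,e)\le\frac{\Psi_1(\tau)+Q+o(1)}{\sqrt n}.
\]

\emph{The error of the other neurons.} Ring neurons use the weights $w^i$ of Lemma~\ref{lem:ring}. Each has $F=O(n^{-3/8})$, and together they add to $E$ at most
\[
\frac{N_0}N\Big((\nu+2b)\frac P{N_0}+O(P^{-1})\Big)=\frac{Q+o(1)}{\sqrt n}.
\]
A relay neuron $\pm(\sqrt t\,e+\sqrt{1-t}\,v_i)$ uses $\pm(\sqrt t\,w^0+\sqrt{1-t}\,w^i)$. By the triangle inequality for $\sqrt F$, its error is $O(n^{-3/8})$. Relay neurons form a fraction $O(n^{-1/4})$ of the population, so they add $O(n^{-5/8})$. A dither neuron uses $\pm\sqrt{t_l}\,w^0$ and, by the same inequality, has error at most $1-t_l+o(1)$. Dither neurons therefore add at most
\[
\sum_l\frac{2J_l}N\big(1-t_l+o(1)\big)=\frac{\Psi_1(\tau)+o(1)}{\sqrt n}.
\]
Adding the four contributions gives \eqref{eq:goal}.

\subsection*{If $\kappa>4$, optimality forces synchrony:}

Consider an optimal sequence. By \eqref{eq:split}, the numbers $D/\sqrt n$ and $r\sqrt n$ have a sum that tends to $2\Gamma$. By \eqref{eq:rD}, their product has lower limit at least $\Gamma^2$. Both must then tend to $\Gamma$. This completes Theorem~\ref{thm:structure}(i) and shows that $rD\to\Gamma^2$. Part (iii) follows from part (ii) and Lemma~\ref{lem:dual}.

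Now let $\kappa>4$, so that $\Gamma^{-2}-\kappa^{-1}>0$ by Lemma~\ref{lem:dual}. From \eqref{eq:L2} and $\Lambda\le1$,
\[
\liminf\frac HD\ge4(\Gamma^{-2}-\kappa^{-1})>0 .
\]
On the other hand, \eqref{eq:L1} gives
\[
\limsup\,(1-\Lambda)\frac HD\le K\Big(1-\frac{f(0)^2}{\Gamma^2}\Big)
\]
for every admissible $f$. Since $K$ does not depend on $f$, the right-hand side can be made arbitrarily small. Hence $\Lambda\to1$. Lastly, \eqref{eq:L3} and $E_j\ge R_1d_j$ give $\liminf\max_jE_j\ge\Gamma^{-2}-\kappa^{-1}$. This proves part (iv), and both theorems are established.

\section{Proofs of the Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:tensor}}

Let $Z:=u^{\otimes p}\otimes A^{\otimes l}$. Then $\|\Sym Z\|^2$ is the average of $\langle Z,\pi Z\rangle$ over all permutations $\pi$ of the $p+2l$ indices. Draw each factor $A$ of $Z$ and of $\pi Z$ as an edge joining its two indices. The resulting graph is a disjoint union of paths, possibly of length zero, and of cycles of even length. The inner product factorizes over these components. A path of length $j$ contributes $\langle u,A^ju\rangle\in[0,1]$. A cycle of length $2j$ contributes $\tr A^{2j}\in[0,\tr A^2]$.

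There are at most $l$ cycles. There are exactly $l$ only when $\pi$ maps the $l$ pairs of indices onto themselves, which $p!\,2^l\,l!$ permutations do. Each of these contributes $(\tr A^2)^l$. Every other permutation contributes at most $\max(1,\tr A^2)^{l-1}$.

\subsection{Proof of Lemma~\ref{lem:q}}

If $f=1$, then $|g|\le1$ on $[-1,1]$, and $q\le\nu^{-1}\sum_jd_j^2\le D\max_jd_j$ by \eqref{eq:traces}.

For the other two bounds, decompose
\[
u_j=\alpha_j\frac{Bu_j}{\|Bu_j\|}+\beta_j\zeta_j,\qquad\alpha_j:=\frac{d_j}{\|Bu_j\|}\in(0,1],\qquad\beta_j:=\sqrt{1-\alpha_j^2},
\]
where $\zeta_j$ is a unit vector orthogonal to $Bu_j$. Put $z_{ij}:=\langle u_i,\zeta_j\rangle$. Then
\begin{equation}\label{eq:z}
\frac1N\sum_iz_{ij}^2=\frac{\langle\zeta_j,C\zeta_j\rangle}N\le\Lambda .
\end{equation}
Since $g$ is Lipschitz on $[-1,1]$,
\[
g(C_{ij})d_j=\alpha_j\,g(\beta_jz_{ij})\|Bu_j\|+O\big(|\langle u_i,Bu_j\rangle|\big).
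\]
The remainder is controlled by $\sum_j\langle u_i,Bu_j\rangle^2=\langle u_i,BCBu_i\rangle=\nu\langle u_i,ABu_i\rangle\le\nu$. The triangle inequality and \eqref{eq:traces} now give
\[
\sqrt q\le\sqrt{\chi H}+O(1),\qquad\chi:=\max_j\frac1N\sum_i(1-\beta_j^2)\,g(\beta_jz_{ij})^2 .
\]
If $f=1$, the summand is $(1-\beta_j^2)\beta_j^2z_{ij}^2\le z_{ij}^2/4$, so $\chi\le\Lambda/4$ by \eqref{eq:z}.

Let $f$ be admissible, and set $K:=\max(2,\sum_m\kappa_m4^{1-m})$. For $0\le t\le1/2$, the Cauchy--Schwarz inequality gives $f(t)^2\le K$. For $t>1/2$, we have $Kt>1$. Together with the second constraint in \eqref{eq:Gamma}, this shows that $t(1-t)f(t)^2\le\min(1,Kt)$ on $[0,1]$. Thus, for $0\le\beta<1$ and $|z|\le1$,
\[
(1-\beta^2)g(\beta z)^2\le\min(1,K\beta^2z^2)\,\frac{1-\beta^2}{1-\beta^2z^2}.
\]
If $\beta^2\le1/K$, the right-hand side is at most $z^2$. In any case it is at most $1-\beta^2(1-z^2)$. So it never exceeds $1-(1-z^2)/K$, and \eqref{eq:z} gives $\chi\le1-(1-\Lambda)/K$.

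\subsection{Proof of Lemma~\ref{lem:ring}}

Index the neurons by $\mathbb Z/N_0\mathbb Z$. Let $\mathcal P$ be a uniformly random set of $P/2$ of the $N_0/4$ odd integers in $(0,N_0/2)$, and put
\[
v_j:=\sqrt{\tfrac2P}\,\Big(\cos\tfrac{2\pi\ell j}{N_0},\ \sin\tfrac{2\pi\ell j}{N_0}\Big)_{\ell\in\mathcal P},\qquad c(j):=\frac2P\sum_{\ell\in\mathcal P}\cos\tfrac{2\pi\ell j}{N_0}.
\]
Then $C_{ij}=c(i-j)$ and $c(j+N_0/2)=-c(j)$. The matrix $\Pi:=(P/N_0)C$ is the orthogonal projection onto the $P$ Fourier modes $\pm\ell$, $\ell\in\mathcal P$. In particular $\Lambda=1/P$.

Let $w^i$ be the $i$-th row of $\Pi$. Then $T_1=v_i$ and $\|w^i\|^2=P/N_0$. All the matrices involved are circulant, so
\[
\|T_k\|^2=\frac1{N_0}\tr(\Pi C^{\circ k})=\frac P{N_0}\sum_jc(j)^{k+1},
\]
which is zero for even $k$. Separating the terms $j=0$ and $j=N_0/2$, we get
\begin{equation}\label{eq:ringF}
F(w^i,v_i)\le(\nu+2b)\frac P{N_0}+\frac P{N_0}\sum_{j\ne0,\,N_0/2}\big(b_{2s+1}c(j)^{2s+2}+b\,c(j)^{2s+4}\big).
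\end{equation}

Fix $j\ne0,N_0/2$, and let $\ell$ be a uniform odd integer in $(0,N_0/2)$. Summing a geometric series shows that $\cos(2\pi\ell j/N_0)$ has mean zero. Its variance is $1/2$, except for $j=\pm N_0/4$, where it vanishes identically. If the frequencies were drawn with replacement, expanding the power and counting pairings would give, for fixed $p$,
\[
\E\,c(j)^{2p}\le(2p-1)!!\,P^{-p}+O(P^{-p-1}).
\]
By \cite[Theorem~4]{Hoe63}, the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. The bound therefore holds for our $\mathcal P$. So for some choice of $\mathcal P$, the last term of \eqref{eq:ringF} is at most $c_sP^{-s}+O(P^{-s-1})$.

Finally, $\|N_0^{-1}\sum_jv_j^{\otimes p}\|^2=N_0^{-1}\sum_jc(j)^p$. This is $0$ for odd $p$ and $1/P$ for $p=2$. For $p\ge4$, it is at most $N_0^{-1}\sum_jc(j)^4$. When $s=1$, our choice of $\mathcal P$ bounds this by $2/N_0+O(P^{-2})$.

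\subsection{Proof of Lemma~\ref{lem:dual}}

For admissible $f$ and any $\tau$,
\[
f(0)=\sum_l\tau_lf(t_l)+\sum_my_m\big(\one_{\{m=1\}}-\hat\tau_{m-1}\big)\le\Psi_1(\tau)+\Psi_2(\tau).
\]
So $\Gamma$ is at most the infimum.

For the converse, consider the Hilbert space of sequences indexed by $\{m:\kappa_m>0\}$, with $\|x\|^2=\sum_m\kappa_mx_m^2$. It contains $k_t:=(t^{m-1})_m$ for $0\le t<1$. The function
\[
\psi(x):=\inf_\tau\Big(\Psi_1(\tau)+\Big\|x-\sum_l\tau_lk_{t_l}\Big\|\Big)
\]
is a seminorm. It satisfies $\psi(x)\le\|x\|$ and $\psi(k_t)\le(t(1-t))^{-1/2}$ for $0<t<1$, and $\psi(k_0)$ is the infimum in the lemma. By the Hahn--Banach theorem, there is a linear functional $x\mapsto\sum_my_mx_m$ that is bounded in absolute value by $\psi$ and equals $\psi$ at $k_0$. The power series $f(t):=\sum_my_mt^{m-1}$ then converges for $|t|<1$ and satisfies
\[
f(0)=\psi(k_0),\qquad\sum_my_m^2/\kappa_m\le1,\qquad t(1-t)f(t)^2\le1\quad(0\le t<1).
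\]
For $0<\lambda<1$, the function $f_\lambda(t):=\lambda f(\lambda t)$ has $t(1-t)f_\lambda(t)^2\le\lambda$ on $[0,1]$, and its Taylor series converges uniformly there. Its Taylor polynomials of high degree are therefore admissible. Hence $\Gamma\ge\lambda\psi(k_0)$, and we let $\lambda\to1$.

The constant polynomial $\min(\sqrt\kappa,2)$ is admissible, and $\tau=0$ gives $\Gamma\le\sqrt\kappa$. This settles the case $\kappa\le4$, and gives $\Gamma\ge2$ for $\kappa>4$. For $\tau=\varepsilon\delta_{1/2}$ with $\varepsilon\downarrow0$,
\[
\Psi_1(\tau)+\Psi_2(\tau)=2\varepsilon+\sqrt{\kappa(1-\varepsilon)^2+O(\varepsilon^2)}=\sqrt\kappa-(\sqrt\kappa-2)\varepsilon+O(\varepsilon^2).
\]
If $\kappa>4$, this is smaller than $\sqrt\kappa$ for small $\varepsilon$.

\section{Computations for the examples}\label{sec:examples}

\paragraph{The step function.} For $k\ge1$, $\int_\theta^\infty h_k(z)\cD z=h_{k-1}(\theta)e^{-\theta^2/2}/\sqrt{2\pi k}$. Hence $b_k=h_{k-1}(\theta)^2/k$, and $\kappa=h_2(\theta)^2=(\theta^2-1)^2/2$. At $\theta=\pm1$, we have $b_3=0$ and $b_5=1/30$. So $s=2$, $c_2=1/2$ and $E^*\sim\frac32n^{-2/3}$.

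The three-term recurrence gives $|h_k(\theta)|\le(1+|\theta|)^k$, so $\kappa_m\le m(1+|\theta|)^{4m}$. As $\theta\to\infty$, the measure $\tau=\delta_t$ with $t=\theta^{-8/3}$ has $\Psi_1(\tau)=O(t^{-1/2})$ and $\Psi_2(\tau)=O(\theta^4t)$. Thus $\Gamma=O(\theta^{4/3})$, and $\sqrt\kappa/\Gamma$ grows at least as fast as a multiple of $\theta^{2/3}$.

\paragraph{The construction of \cite{Sch25}.} Its variances are only approximately equal to one, so we estimate its error separately, for $s=1$, $P\to\infty$ and $\Delta t\to0$. In \cite[Appendix~A]{Sch25}, the error is bounded by three terms. The first is spike noise. With conditional variance $\int\phi(V_j(t))\rd t$ for a spike count (the formula printed there has $\phi^2$, which does not affect that theorem), it equals $(1+o(1))P/n$. The second term is $O(P/N)=o(P/n)$. The third is $\E\,G(\chi^2_P/P)^2$, where $\chi_P^2$ is a chi-squared variable with $P$ degrees of freedom and
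\[
G(x)=a_1^{-1}\int z\phi(\sqrt x\,z)\cD z-\sqrt x .
\]
The function $G$ is polynomially bounded and smooth on $(0,\infty)$, with $G(1)=0$ and $G'(1)=\sqrt6\,a_3/(2a_1)$. Since $\chi_P^2/P$ has variance $2/P$, a Taylor expansion shows that the third term is $(1+o(1))\kappa/P$. The choice $P\sim\sqrt{\kappa n}$ thus gives an error of at most $(2+o(1))\sqrt{\kappa/n}$, which matches $E^*$ when $\kappa\le4$.

The simulation in \cite{Sch25} has $N=10^6$, $\Delta t=2$~ms, $\rho=20$~Hz and $\theta=1.65$. These values give $n\approx8.5\times10^3$, $\kappa\approx1.48$ and $\sqrt{\kappa n}\approx112$.

\end{document}
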